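# A short proof of the performance bound for inclusionwise maximal solutions of noisy multi-group exponential knapsack instances

Claude

*Autonomous unpublished manuscript*

**Abstract**

The noisy multi-group exponential instances of Jooken, Leyman and De Causmaecker are a hard benchmark for the 0–1 knapsack problem. The main theorem about them is a lower bound on the ratio between the profit of any inclusionwise maximal solution and the optimal profit. It applies when the groups of large items are nonempty and each item fits in the knapsack. We prove this theorem, with the same constants, in a few lines. The original proof estimates the numerator and the denominator separately through profit-weight ratios. We obtain both estimates from one counting inequality, which remains valid when profits and weights are exchanged. Under the same assumptions, the argument also gives an additive bound, which shows that one of the four parameter conditions originally used to conclude near-optimality can be dropped.

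*Keywords:* Combinatorial optimization, 0–1 knapsack problem, Problem instance hardness, Inclusionwise maximal solutions

## 1. Introduction

The 0–1 knapsack problem is NP-hard, yet exact algorithms such as ***Combo*** (Martello, Pisinger, & Toth, 1999) solve most classical benchmark instances very quickly. It is therefore useful to have instances on which these algorithms are slow, and to understand the cause. Jooken, Leyman, & De Causmaecker (2022) supplied such instances, which they called noisy multi-group exponential (NMGE). Their explanation is that, for suitable parameters, every solution to which no item can be added is close to optimal, so that bounds have difficulty discarding it. Their Theorem 1 makes this closeness quantitative, and its proof is built from three lemmas.

This paper makes two contributions, both for NMGE instances with nonempty groups of large items in which each item fits in the knapsack:

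1. We give a shorter, self-contained proof of that theorem at full strength. It rests on one inequality, used once for an optimal solution and once, with profits and weights exchanged, for a maximal solution.
2. We deduce from the same ingredients an additive bound on the optimality gap. It gives near-optimality under three of the four parameter conditions of Jooken et al. (2022).

Section 2 fixes the notation and Section 3 discusses earlier work. Section 4 recalls the instances. The proofs are in Section 5 and are compared with the earlier ones in Section 6. Section 7 concludes.

## 2. Problem description

An instance consists of a capacity $c$ and $n$ items with profits $p_j$ and weights $w_j$, all positive integers. For a set $S$ of items, write $p(S)=\sum_{j\in S}p_j$ and $w(S)=\sum_{j\in S}w_j$. The problem is

$$\text{maximize } p(S)\quad\text{subject to } w(S)\le c,\quad S\subseteq\{1,\dots,n\}.$$

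Like Jooken et al. (2022), we assume that $w_j\le c$ for every item. This serves only to make the optimal profit positive, so that we may divide by it.

## 3. Literature overview

The closest work is the original proof of Jooken et al. (2022). Their Lemma 1 identifies a group of items that cannot be packed completely. Their Lemma 2 bounds the profit of a maximal solution from below, using the smallest profit-weight ratio of a large item. Their Lemma 3 bounds the optimum from above, using the largest such ratio. The idea of an overfull group is theirs, and we use it and reprove it below. Their Theorem 2, on the number of small items in a maximal solution, is a separate result that we do not consider.

Jooken, Leyman, & De Causmaecker (2023, Theorem 2 and Corollary 1 of the arXiv version) later gave a generalization to arbitrary instances. They describe the maximal solutions by an integer program, relax it to a linear program and solve the relaxation by sorting on profit-weight ratio. The resulting bound depends on the individual instance, and an upper bound on the optimum has to be supplied separately. We know of no other proof of the theorem.

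Two standard ideas also enter our argument. The first is that a maximal solution leaves less free capacity than the weight of any omitted item. It underlies the work of Furini, Ljubić, & Sinnl (2017) and is recorded as Lemma 4.3 by Ciccarelli, Furini, Pferschy, & Rener (2026). The second is to control the difference between profit and weight through the number of packed items. This is familiar from cardinality bounds for strongly correlated instances (Martello & Toth, 1997; Martello et al., 1999). No result from any of these papers is assumed below.

## 4. Problem instance generator

The generator of Jooken et al. (2022) has as parameters positive integers $n,c,s$, integers $b,g\ge2$, and real numbers $f>0$ and $\epsilon\ge0$. Put

$$m=\left\lfloor\frac{n-\lfloor nf\rfloor}{g-1}\right\rfloor,\qquad \ell=n-(g-1)m,\qquad a_i=\left\lfloor\left(b^{-i}+\epsilon\right)c\right\rfloor\quad(0\le i\le g-1).$$

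We assume $m\ge1$, which is also needed for the original statement, since it involves $\log_b m$.

For $1\le i\le g-1$, group $i$ consists of $m$ *large* items, whose profits and weights lie in $\{a_i+1,\dots,a_i+s\}$. Group $g$ consists of $\ell$ *small* items, whose profits and weights lie in $\{1,\dots,s\}$. The generator draws these values at random, and $\Omega(n,c,g,f,\epsilon,s,b)$ denotes the set of all possible outcomes.

Write $a=a_{g-1}$ for the smallest of the $a_i$. Every outcome has the following two properties, and both are symmetric in profits and weights.

- **(P1)** Every item satisfies $|p_j-w_j|\le s-1$.
- **(P2)** All but at most $\ell$ items satisfy $p_j,w_j\ge a+1$.

## 5. Theoretical properties

### 5.1. Near-optimal solutions

**Definition 1.** A set $X$ of items is an *inclusionwise maximal solution* if $w(X)\le c$ and $w(X)+w_j>c$ for every $j\notin X$.

Fix an instance in $\Omega(n,c,g,f,\epsilon,s,b)$. In our notation, the constants of Jooken et al. (2022) are $d=\min(g-1,\lfloor\log_b m\rfloor)$ and

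$$\alpha=\frac{a+1}{a+s},\qquad \beta=a_d+s+s\ell,\qquad \gamma=s\ell,\qquad \delta=\frac{a+s}{a+1}.$$

**Lemma 1.** *Every set $S$ of items satisfies $p(S)\le\delta\,w(S)+\gamma$ and $w(S)\le\delta\,p(S)+\gamma$.*

**Proof.** By (P2), $|S|\le \ell+w(S)/(a+1)$. Hence, by (P1),

$$p(S)\le w(S)+(s-1)|S|\le\Bigl(1+\frac{s-1}{a+1}\Bigr)w(S)+(s-1)\ell\le\delta\,w(S)+\gamma .$$

Exchanging $p$ and $w$ gives the second inequality. □

**Theorem 1** (Jooken et al., 2022). *Consider an instance in $\Omega(n,c,g,f,\epsilon,s,b)$ with $m\ge1$ in which each item fits. If $X$ is an inclusionwise maximal solution and $X^*$ is an optimal solution, then*

$$\frac{p(X)}{p(X^*)}\ge\frac{\alpha(c-\beta)}{\gamma+\delta c}.$$

**Proof.** If $d\ge1$, each of the $m$ items of group $d$ weighs more than $c/b^d\ge c/m$, so $X$ omits one of them. That item weighs at most $a_d+s$, so maximality gives

$$c<w(X)+a_d+s. \tag{1}$$

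This also holds if $d=0$, because $a_0\ge c$. Now Lemma 1 turns (1) into $c<\delta\,p(X)+\beta$, that is, $p(X)>\alpha(c-\beta)$. It also turns $w(X^*)\le c$ into $p(X^*)\le\gamma+\delta c$. Since $p(X)\ge0$ and $p(X^*)>0$, dividing gives the result. □

### 5.2. An additive bound

The proof of Theorem 1 is complete, and this subsection is a by-product. It uses the trivial count of $n$ items in place of (P2).

**Corollary 1.** *Under the assumptions of Theorem 1, let $\Delta=a_d+(s-1)(n+1)$. Then*

$$p(X^*)-p(X)\le\Delta\qquad\text{and}\qquad\frac{p(X)}{p(X^*)}\ge1-\frac{\Delta}{c}.$$

**Proof.** By (1) and integrality, $w(X)\ge c-a_d-(s-1)$. So (P1) gives $p(X)\ge w(X)-(s-1)n\ge c-\Delta$. Applying (P1) to the at most $n$ items that lie in exactly one of $X$ and $X^*$ gives

$$p(X^*)-p(X)\le w(X^*)-w(X)+(s-1)n\le\Delta .$$

If $p(X^*)\ge c$, the ratio is at least $1-\Delta/p(X^*)\ge1-\Delta/c$. Otherwise it is at least $p(X)/c\ge1-\Delta/c$. □

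*Expected relationships between the parameters.* Jooken et al. (2022) conclude that the ratio is close to 1 when $c\gg sb^g$, $c\gg sn$, $b^d\gg1$ and $\epsilon\approx0$. Since

$$\frac{\Delta}{c}\le b^{-d}+\epsilon+\frac{(s-1)(n+1)}{c},$$

Corollary 1 shows that the last three conditions suffice. It does not replace Theorem 1, because it says nothing about the ratio once $(s-1)n\ge c$.

As a numerical example, take $\Omega(400,10^6,14,0.1,0,100,2)$, one of the parameter choices in their dataset, for which $c<sb^g$. Here $m=27$, $\ell=49$, $d=4$, $a=122$ and $a_d=62{,}500$. Theorem 1 guarantees a ratio of at least $0.285$. Corollary 1, with $\Delta=102{,}199$, guarantees at least $0.897$.

## 6. Comparison with earlier proofs

Table 1 lists what each argument uses. The 2023 argument has a wider scope, since it treats arbitrary instances, and the comparison concerns only its use as a route to Theorem 1.

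**Table 1.** Ingredients of the three arguments.

| Step | Jooken et al. (2022) | Jooken et al. (2023) | This paper |
|---|---|---|---|
| Lower bound on $w(X)$ | An overfull group | An overfull set of lightest items | An overfull group |
| Lower bound on $p(X)$ | Split $w(X)$ into large and small items, bound the small part, bound the minimum ratio on the large part | Integer program, linear relaxation, sorting by ratio | Lemma 1 |
| Upper bound on $p(X^*)$ | Split $p(X^*)$ into large and small items, bound the small part, bound the maximum ratio on the large part | Supplied separately | Lemma 1 again |
| Passage to the stated bound | Minimum and maximum over $\Omega$, then division | Further estimates needed to reach $\alpha,\beta,\gamma,\delta$ | Division |

The original proof is already elementary, and the first step is essentially the same as ours. The saving lies in the two profit estimates, which occupy most of that proof. Once feasibility and maximality are set aside, they become a statement about an arbitrary set of items and its mirror image. Only one of them then needs a proof, and counting items supplies it in one line, without profit-weight ratios of items.

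This view also explains the four constants. With $T(t)=\delta t+\gamma$, Lemma 1 says that each of $p(S)$ and $w(S)$ is at most $T$ of the other. The bound of Theorem 1 is exactly

$$\frac{T^{-1}(c-a_d-s)}{T(c)},$$

so it comes from applying one affine map, in opposite directions, to the two ends of the weight range $(c-a_d-s,\,c]$ that contains all maximal solutions.

## 7. Conclusions and further work

The performance bound for maximal solutions of NMGE instances follows from one symmetric counting inequality and one overfull group. Lemma 1 uses only (P1) and (P2), and the exponential structure is needed only for (1). The same proof therefore applies to any other family that has these two properties and a bound on the capacity left free by maximal solutions. It would be interesting to test whether such families can be equally hard for exact algorithms without exponentially decreasing groups.
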